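\documentclass[11pt,preprint]{aastex}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sls}{\sigma_{LS}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}

\shorttitle{A short proof of the Least-Squares bounds in Astrometry}

\begin{document}

\title{A short proof of the performance bounds for the Least-Squares estimator in Astrometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lobos, Silva, Mendez and Orchard (2015) bounded the bias and the mean-square-error of the least-squares position of a point source, under the hypothesis that a certain residual variable is bounded. Their proof replaces the estimator by its first-order Taylor form. We prove their theorem, in the same generality and with the same convention, from one observation: the residual is an affine function of Poisson counts, so it is bounded only if it is zero. No estimates are needed, and the conclusion is stronger, since the bias vanishes and the mean-square-error equals its nominal value. We also show that no proof can dispense with the convention. Read as a statement about the exact minimizer, the theorem is vacuous for a bell-shaped image centered inside the array, and false for a general point spread function. Finally, we recover the same two bounds for the exact minimizer on a bounded search interval, under a different hypothesis that holds for a Gaussian image once the signal-to-noise ratio is large enough.
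\end{abstract}

\section{Motivation}\label{sec_intro}

The position of a star on a digital detector is often measured by fitting a model image to the pixel counts by least squares (LS hereafter). Because the counts obey Poisson statistics, this fit differs from maximum likelihood, and it is natural to ask how much precision is lost. The benchmark is the Cram\'er-Rao bound, studied for this problem by \citet{mendez2013}. To use it one needs the bias and the mean-square-error (MSE hereafter) of an estimator that is defined only implicitly.

Approximations to these quantities for general implicit estimators were given by \citet{fessler1996} and \citet{so2013}. The latter authors linearize the derivative of the cost function and replace its random curvature by the mean curvature. \citet[L15 hereafter]{lobos2015} kept the linearization but allowed the curvature to fluctuate. Their main result (L15, Theorem~1) says that if the relative fluctuation $W$ stays below some $\delta<1$, then the bias is small and the MSE lies within factors $(1\pm\delta)^{-2}$ of a nominal value. The proof combines a perturbation bound for $1/(1+W)$, Jensen's inequality, and a two-sided comparison of squares. Later work by \citet{espinosa2018} and \citet{vicuna2023}, reviewed by \citet{espinosa2025}, expands the estimator in the data and obtains bounds of a different form. We know of no other proof of the theorem of L15.

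Here we give a proof that needs none of those estimates. L15 (their Remark~1) already point out that unbounded counts make $W$ unbounded, and treat this as a limit on the applicability of the theorem. We use the same fact to prove it: whenever the hypothesis holds, $W$ is identically zero.

The scope of the theorem needs care. L15 state it for the LS estimator, but their Appendix~B begins by adopting a Taylor approximation as an identity. What they prove, and what we prove in Theorem~\ref{th_main}, is therefore a statement about the first-order form of the estimator. We do not prove the literal statement for the exact minimizer, because it is false (Proposition~\ref{pro_counter}). Theorem~\ref{th_exact} supplies a valid replacement. The proof of Theorem~\ref{th_main} does not use these complements.

Section~\ref{sec_pre} sets up the model. Section~\ref{sec_main} contains the main result and its interpretation, Section~\ref{sec_exact} treats the exact minimizer, and Section~\ref{sec_final} summarizes.

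\section{Introduction and preliminaries}\label{sec_pre}

\subsection{The observation model}

We use the one-dimensional model of L15. The array has $n$ pixels with equally spaced edges $b_0<b_1<\dots<b_n$. The point spread function (PSF) is a continuously differentiable probability density $\phi$.\footnote{For Theorem~\ref{th_main} it suffices that the functions $\lambda_i$ be twice differentiable at $x_c$, which is needed just to state the result.} A source of known flux $\tilde F>0$ at position $\alpha$, on a known background $\tilde B_i\ge0$, produces the mean counts
\begin{equation}\label{eq_model}
\lambda_i(\alpha)=\tilde F g_i(\alpha)+\tilde B_i,
\qquad
g_i(\alpha)=\int_{b_{i-1}}^{b_i}\phi(x-\alpha)\,dx .
\end{equation}
Differentiation gives
\begin{equation}\label{eq_derivs}
g_i'(\alpha)=\phi(b_{i-1}-\alpha)-\phi(b_i-\alpha),
\qquad
g_i''(\alpha)=\phi'(b_i-\alpha)-\phi'(b_{i-1}-\alpha).
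\end{equation}
The true position is $x_c$. The data $I^n=(I_1,\dots,I_n)$ are independent Poisson variables with means $\lambda_i(x_c)$, and all expectations refer to this law. We write $\lambda=(\lambda_1,\dots,\lambda_n)$ and
\begin{equation}
N\equiv I^n-\lambda(x_c),\qquad v\equiv\lambda'(x_c),
\end{equation}
and we use the Euclidean inner product and norm. We assume $v\neq0$, since otherwise the quantities below are undefined.

\subsection{The LS estimator and its first-order form}

The {\em exact LS estimator} $\tau_{LS}$ is any minimizer of
\begin{equation}
J(I^n,\alpha)\equiv\|I^n-\lambda(\alpha)\|^2
\end{equation}
over a search set $\Theta$, which in L15 is $\mathbb{R}$. The first two derivatives of $J$ at $\alpha=x_c$ are
\begin{equation}
J'=-2\langle N,v\rangle,
\qquad
J''=2\|v\|^2-2\langle N,\lambda''(x_c)\rangle .
\end{equation}
Following \citet{so2013}, L15 (their equations~(B1) and~(B2)) identify $\tau_{LS}$ with its {\em first-order form}
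\begin{equation}\label{eq_lin}
\tau_{\rm lin}\equiv x_c-J'/J''.
\end{equation}
Two random variables of mean zero govern the problem, the residual $W$ of L15 and the normalized slope $Z$:
\begin{equation}\label{eq_WZ}
W\equiv\frac{J''-\E J''}{\E J''}=-\frac{\langle N,\lambda''(x_c)\rangle}{\|v\|^2},
\qquad
Z\equiv-\frac{J'}{\E J''}=\frac{\langle N,v\rangle}{\|v\|^2}.
\end{equation}
The nominal MSE and the bias bound of L15 (their equations~(19) and~(20)) are then
\begin{equation}\label{eq_nominal}
\sls^2\equiv\E Z^2=\frac{\sum_i\lambda_i(x_c)\,v_i^2}{\|v\|^4},
\qquad
\epsilon(\delta)\equiv\frac{\delta}{1-\delta}\,\E|Z| .
\end{equation}
Note that $\sls>0$. Indeed, a nonnegative function has zero derivative wherever it vanishes, so $v_i\ne0$ implies $\lambda_i(x_c)>0$.

\section{Bias and mean-square-error of the Least-Squares estimator}\label{sec_main}

\subsection{The performance bounds}

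The first assertion below is Theorem~1 of L15, with the convention of their proof made explicit. The second sharpens it.

\begin{theorem}\label{th_main}
Suppose that $\mathbb{P}(|W|<\delta)=1$ for some $\delta\in(0,1)$. Then $\tau=\tau_{\rm lin}$ satisfies
\begin{equation}\label{eq_bias}
|\E\tau-x_c|\le\epsilon(\delta)
\end{equation}
and
\begin{equation}\label{eq_mse}
\frac{\sls^2}{(1+\delta)^2}<\E(\tau-x_c)^2<\frac{\sls^2}{(1-\delta)^2}.
\end{equation}
In fact, $\E\tau_{\rm lin}=x_c$ and $\E(\tau_{\rm lin}-x_c)^2=\sls^2$.
\end{theorem}
(See Appendix~\ref{app_main} for the proof.)

\subsection{Analysis and interpretation of Theorem~\ref{th_main}}

\begin{remark}\label{rem_bell}{\rm (Strength of the hypothesis)
The proof shows that the hypothesis forces $W=0$. This is the case of deterministic curvature, in which the replacement of $J''$ by $\E J''$ made by \citet{so2013} is exact. It does occur, as Proposition~\ref{pro_counter} shows, but it is special.

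Suppose that $b_0<x_c<b_n$ and that the PSF is bell-shaped, meaning $x\phi'(x)<0$ for $x\neq0$, as for Gaussian and Moffat profiles. Then every $\lambda_i(x_c)$ is positive, and equation~(\ref{eq_derivs}) telescopes to
$$\sum_{i=1}^n g_i''(x_c)=\phi'(b_n-x_c)-\phi'(b_0-x_c)<0 .$$
So $\lambda''(x_c)\ne0$, the variable $W$ is not almost surely zero, and the hypothesis fails for every $\delta$. For these images the theorem of L15 is true of the exact minimizer too, but only vacuously.}
\end{remark}

\begin{remark}\label{rem_general}{\rm (Other noise laws)
The argument of L15 also applies to non-Poisson noise, for which $W$ can be bounded without vanishing. That case lies outside their statement, but a condensed version of their argument covers it with a better constant. Assume only that $\E Z=0$, that $0<\E Z^2=\sls^2<\infty$, and that $|W|<\delta$ almost surely. Then $\tau_{\rm lin}-x_c=ZU$, where $U=1/(1+W)$ lies strictly between $1/(1+\delta)$ and $1/(1-\delta)$. This gives equation~(\ref{eq_mse}). That interval has midpoint $c=1/(1-\delta^2)$ and half-length $c\delta$, so
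$$|\E\tau_{\rm lin}-x_c|=|\E\{Z(U-c)\}|\le c\delta\,\E|Z|=\frac{\epsilon(\delta)}{1+\delta}.$$}
\end{remark}

\section{Analysis of the exact LS estimator}\label{sec_exact}

\subsection{The first-order convention cannot be removed}

The hypothesis on $W$ involves the model only at $x_c$, whereas $\tau_{LS}$ depends on the model over the whole search set. The next example exploits this. Its mechanism, the capture of the estimator by a distant noise peak, is the familiar threshold effect of nonlinear estimation \citep[see, e.g.,][]{merhav2010}.

\begin{proposition}\label{pro_counter}
Let $\phi(x)=(1+\cos\pi x)/2$ for $|x|\le1$, and $\phi(x)=0$ otherwise. Let $n\ge2$, $b_i=i-1$ and $x_c=0$, and fix any $\tilde F>0$ and any uniform background $\tilde B>0$. Then, for every $n$,
$$W=0\qquad\mbox{and}\qquad\sls^2=\frac{\tilde F+2\tilde B}{4\tilde F^2}.$$
Nevertheless, for $\Theta=\mathbb{R}$ or $\Theta=[b_0,b_n]$, and however ties between minimizers are broken, $\E(\tau_{LS}-x_c)^2\to\infty$ as $n\to\infty$.
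\end{proposition}
(See Appendix~\ref{app_counter} for the proof.)

In this example the array collects all the light of the source, and the hypothesis of Theorem~\ref{th_main} holds for every $\delta$. Yet for any given $\delta$, equation~(\ref{eq_mse}) fails for $\tau_{LS}$ on a long enough array. The example violates the informal assumption, made in the proof of L15 but absent from their statement, that the estimate is close to $x_c$. Closeness alone does not restore the result either. With $\Theta=[-\sls/2,\sls/2]$ the MSE is at most $\sls^2/4$, and the lower bound fails for every $\delta\in(0,1)$.

\subsection{Recovering the bounds}

Let $\Theta$ now be a compact interval containing $x_c$, whose nearer endpoint is at distance $\rho>0$ from $x_c$. Define
\begin{equation}\label{eq_constants}
m\equiv\inf_{\alpha\in\Theta,\ \alpha\ne x_c}\frac{\|\lambda(\alpha)-\lambda(x_c)\|}{|\alpha-x_c|},
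\qquad
K\equiv\max\left\{\max_{\alpha\in\Theta}\|\lambda''(\alpha)\|,\ \frac{\|v\|}{\rho}\right\},
\end{equation}
and let $\Lambda\equiv\sum_i\lambda_i(x_c)$ be the mean total count. The constant $m$ measures how well the true image is separated from its competitors.

\begin{theorem}\label{th_exact}
Suppose that $m>0$, and put
$$\eta\equiv\frac{4K\sqrt{3\Lambda^2+\Lambda}}{m^2\|v\|}.$$
Then the exact LS estimator over $\Theta$ satisfies
\begin{equation}\label{eq_exact}
|\E\tau_{LS}-x_c|\le\eta,
\qquad
\left|\sqrt{\E(\tau_{LS}-x_c)^2}-\sls\right|\le\eta .
\end{equation}
In particular, equations~(\ref{eq_bias}) and~(\ref{eq_mse}) hold with $\tau=\tau_{LS}$ for every $\delta\in(0,1)$ such that
\begin{equation}\label{eq_condition}
\eta<\frac{\delta}{1+\delta}\,\E|Z| .
\end{equation}
\end{theorem}
(See Appendix~\ref{app_exact} for the proof.)

The ingredients of this result are standard. The proof starts from the basic inequality $J(I^n,\tau_{LS})\le J(I^n,x_c)$ of LS theory \citep[see, e.g.,][]{vandegeer2000}, and bounds the linearization error for each data vector before averaging. \citet{kuchibhotla2018} develops such deterministic bounds for a stationary point near the true value, when the gradient there is small. To control moments we need a bound for the global minimizer and for all data. The closest astrometric result is Theorem~1 of \citet{espinosa2018}, which assumes a unique minimizer and expresses the remainder through its second derivatives with respect to the data. Theorem~\ref{th_exact} needs neither uniqueness nor differentiability of the minimizer.

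Unlike the hypothesis on $W$, condition~(\ref{eq_condition}) can be met by a Gaussian image inside the array.

\begin{proposition}\label{pro_gauss}
Let the PSF be Gaussian, let $n\ge2$, and let the background be uniform with $\tilde B\ge1$. There is a constant $C$, independent of $\tilde F$ and $\tilde B$, such that the exact LS estimator over $\Theta$ satisfies equations~(\ref{eq_bias}) and~(\ref{eq_mse}) whenever $C\sls\le\delta<1$.
\end{proposition}
(See Appendix~\ref{app_gauss} for the proof and the value of $C$.)

\begin{remark}{\rm (Range of validity)
For a fixed PSF, array, search interval and position, $\sls^2$ is of order $(\tilde F+\tilde B)/\tilde F^2$. The ratio of the exact MSE to $\sls^2$ therefore tends to one as $\tilde F/\tilde B^{1/2}\to\infty$ with $\tilde B\ge1$. This covers source-dominated images, and also background-dominated ones with $\tilde B^{1/2}\ll\tilde F\ll\tilde B$. In this limit, the comparisons that L15 make between $\sls^2$ and the Cram\'er-Rao bound carry over to the exact MSE. Our constants are conservative, and we do not claim that they are informative at the particular fluxes simulated in L15.}
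\end{remark}

\section{Summary and Final Remarks}\label{sec_final}

The performance bounds of L15, in the form established by their proof, follow from the fact that a bounded affine function of Poisson counts is constant. Under their hypothesis the first-order estimator is unbiased, and its MSE is exactly the nominal value.

For the exact minimizer that hypothesis is insufficient in general, and it is never met by a bell-shaped image centered inside the array. The same bounds hold on a bounded search interval under condition~(\ref{eq_condition}). This justifies the nominal value of L15 for Gaussian images at sufficiently large signal-to-noise ratio.

\appendix

\section{Proof of Theorem \ref{th_main}}\label{app_main}

Counts of mean zero vanish almost surely, and the remaining counts take every combination of nonnegative integer values with positive probability. By equation~(\ref{eq_WZ}), $W$ is an affine function of these counts, and by hypothesis it is bounded. Letting one count grow while the others stay fixed shows that its coefficient is zero. So $W$ is constant, and since $\E W=0$ we have $W=0$, that is, $J''=\E J''$ almost surely. Hence
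$$\tau_{\rm lin}-x_c=-J'/\E J''=Z,$$
which has mean $0$ and second moment $\sls^2>0$. These two values satisfy equations~(\ref{eq_bias}) and~(\ref{eq_mse}).\hfill$\Box$

\section{Proof of Proposition \ref{pro_counter}}\label{app_counter}

The density $\phi$ is continuously differentiable, and $\phi'$ vanishes at every integer. Equation~(\ref{eq_derivs}) gives $\lambda''(0)=0$, so $W=0$. It also gives $v=\tilde F\,(-1,1,0,\dots,0)$. Since $\lambda_1(0)=\lambda_2(0)=\tilde F/2+\tilde B$, equation~(\ref{eq_nominal}) yields the stated value of $\sls^2$. A minimizer exists because $J(I^n,\cdot)$ is continuous, and constant outside a bounded interval.

Put $S(\alpha)=\sum_{i=1}^n g_i(\alpha)I_i$. Expanding the squares,
$$J(I^n,\alpha)=\sum_i(I_i-\tilde B)^2-2\tilde F S(\alpha)
+\left[2\tilde F\tilde B\sum_i g_i(\alpha)+\tilde F^2\sum_i g_i(\alpha)^2\right].$$
The bracket lies between $0$ and $2\tilde F\tilde B+\tilde F^2$, because $g_i\ge0$ and $\sum_i g_i\le1$. Also $g_j(b_j)=1/2$, so $S(b_j)\ge I_j/2$. Comparing $\tau_{LS}$ with the candidates $b_1,\dots,b_n$ therefore gives
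\begin{equation}\label{eq_peak}
S(\tau_{LS})\ge\frac12\max_{j\le n}I_j-\tilde B-\frac{\tilde F}{2}.
\end{equation}

Realize the data for all $n$ as initial segments of one infinite sequence. The counts $I_3,I_4,\dots$ are independent Poisson variables of mean $\tilde B>0$, so the right side of equation~(\ref{eq_peak}) tends to infinity almost surely.

Now fix a positive integer $k$. For $\alpha\le k$ we have $g_i(\alpha)=0$ whenever $i>k+2$. Hence $S(\alpha)\le\max_{i\le k+2}I_i$, a bound that does not depend on $n$. It follows that, almost surely, $\tau_{LS}>k$ for all large $n$. Thus $\tau_{LS}\to\infty$ almost surely, and Fatou's lemma gives $\E\tau_{LS}^2\to\infty$.\hfill$\Box$

\section{Proof of Theorem \ref{th_exact}}\label{app_exact}

Write $e=\tau_{LS}-x_c$, $d=\lambda(\tau_{LS})-\lambda(x_c)$ and $r=I^n-\lambda(\tau_{LS})$, so that $N=r+d$. Minimality gives $\|r\|\le\|N\|$, and therefore
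\begin{equation}\label{eq_basic}
m|e|\le\|d\|\le2\|N\| .
\end{equation}
By the definition of $Z$,
\begin{equation}\label{eq_identity}
\|v\|^2(Z-e)=\langle r,v\rangle+\langle d-ev,v\rangle .
\end{equation}

If $\tau_{LS}$ is interior to $\Theta$, then $\langle r,\lambda'(\tau_{LS})\rangle=0$, so
$$|\langle r,v\rangle|=|\langle r,v-\lambda'(\tau_{LS})\rangle|\le K|e|\,\|N\| .$$
If $\tau_{LS}$ is an endpoint, the same bound on $|\langle r,v\rangle|$ holds because $\|v\|\le K\rho\le K|e|$. In both cases, Taylor's formula with integral remainder gives $\|d-ev\|\le Ke^2/2$.

Letting $\alpha\to x_c$ in equation~(\ref{eq_constants}) shows that $m\le\|v\|$. Equations~(\ref{eq_basic}) and~(\ref{eq_identity}) now give, for every data vector,
\begin{equation}
|Z-e|\le\frac{2K\|N\|^2}{m\|v\|^2}+\frac{2K\|N\|^2}{m^2\|v\|}
\le\frac{4K}{m^2\|v\|}\,\|N\|^2 .
\end{equation}
A Poisson variable of mean $\mu$ has variance $\mu$ and fourth central moment $\mu+3\mu^2$. By independence,
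$$\E\|N\|^4=\Lambda^2+\sum_i\left(\lambda_i(x_c)+2\lambda_i(x_c)^2\right)\le3\Lambda^2+\Lambda .$$
Hence $\E(Z-e)^2\le\eta^2$. Since $\E Z=0$ and $\E Z^2=\sls^2$, the two parts of equation~(\ref{eq_exact}) follow from the Cauchy-Schwarz inequality and the triangle inequality in $L^2$, respectively.

Finally, assume condition~(\ref{eq_condition}). Then $\eta<\epsilon(\delta)$, which proves equation~(\ref{eq_bias}). As $\E|Z|\le\sls$, we also have $\eta<\sls\delta/(1+\delta)$. Thus $\sls-\eta>\sls/(1+\delta)$ and $\sls+\eta<\sls/(1-\delta)$, which proves equation~(\ref{eq_mse}).\hfill$\Box$

\section{Proof of Proposition \ref{pro_gauss}}\label{app_gauss}

We first check that $m>0$. If the PSF has standard deviation $s$, differentiating under the integral in equation~(\ref{eq_model}) gives $g_i'(\alpha)/g_i(\alpha)=(\mu_i(\alpha)-\alpha)/s^2$. Here $\mu_i(\alpha)\in(b_{i-1},b_i)$ is the centroid of $\phi(\cdot-\alpha)$ on pixel $i$. Consequently
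$$\frac{d}{d\alpha}\ln\frac{g_2(\alpha)}{g_1(\alpha)}=\frac{\mu_2(\alpha)-\mu_1(\alpha)}{s^2}>0,$$
so $\lambda$ is injective and $v\ne0$. The quotient that defines $m$ then extends to a positive continuous function on the compact set $\Theta$, and so $m>0$.

Next we bound $\eta$ from above. Let $\bar g=\sum_i g_i(x_c)v_i^2/\|v\|^2>0$, and set
$$C\equiv\frac{32K\|v\|}{m^2}\max\{n,1/\bar g\}.$$
Each of $K$, $v$ and $m$ is proportional to $\tilde F$ and independent of $\tilde B$, so $\bar g$ and $C$ depend on neither. Equation~(\ref{eq_nominal}) reads $\sls^2\|v\|^2=\tilde F\bar g+\tilde B$, and therefore
$$1\le\Lambda\le\tilde F+n\tilde B\le\max\{n,1/\bar g\}\,\sls^2\|v\|^2 .$$
Since $\sqrt{3\Lambda^2+\Lambda}\le2\Lambda$, we obtain $\eta\le C\sls^2/4$.

Last, we bound $\E|Z|$ from below. The Poisson moments used in Appendix~\ref{app_exact}, together with $v_i^2\le\|v\|^2$ and $\sls^2\|v\|^2\ge\tilde B\ge1$, give
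$$\E Z^4=3\sls^4+\frac{\sum_i\lambda_i(x_c)v_i^4}{\|v\|^8}\le3\sls^4+\frac{\sls^2}{\|v\|^2}\le4\sls^4 .$$
H\"older's inequality, in the form $(\E Z^2)^3\le(\E|Z|)^2\,\E Z^4$, then yields $\E|Z|\ge\sls/2$. If $C\sls\le\delta<1$, it follows that
$$\eta\le\frac{\delta\,\sls}{4}\le\frac{\delta}{2}\,\E|Z|<\frac{\delta}{1+\delta}\,\E|Z| ,$$
and Theorem~\ref{th_exact} applies.\hfill$\Box$

\end{document}
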